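# ON THE FAILURE OF WEAK CONVERGENCE OF THE SAKAWA–SHINDO ALGORITHM FOR A CONVEX CRITERION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For a deterministic control problem with convex criterion and bounded controls, J. F. Bonnans proved that a subsequence of the Sakawa–Shindo iterates converges weakly to an optimal control when the step is small. We show that this conclusion is the best possible. Given countably many constant steps in $(0,1)$, we build one problem with $C^\infty$ time-dependent data, linear dynamics and convex criterion on which, for each of these steps and a suitable initial control, the sequence has no weak limit and no almost everywhere convergent subsequence. Its weak cluster points can form a copy of any compact connected subset of the unit ball of $\mathbb R^d$. In a similar example without control constraints, the iterates tend to infinity although optimal controls exist. If instead the dynamics are affine, the controls bounded, the terminal cost convex and the integrand convex in state and control jointly, the whole sequence converges weakly for small constant steps.

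## I - INTRODUCTION

The method of Sakawa and Shindo [16] minimizes at each time an augmented Hamiltonian, evaluated with the old costate and the new state. Bonnans [5] showed that its displacements are equivalent, for small steps, to those of the gradient plus projection method. When the criterion $J$ is convex and the control set is bounded, he obtained the weak convergence of a subsequence to an optimal control [5, Theorem 3.3]. For the gradient plus projection method the whole sequence converges weakly, and one may expect the same here.

The question remains in later work. Bonnans, Gianatti and Silva [6] treat stochastic problems; in the convex case they show that the sequence is minimizing and give a convergence result for bounded sequences. Katz, Calà Campana and Giordano [12] obtain weakly convergent subsequences for systems with delays. Flemmig and Poppe [9] obtain $L^1$ convergence by changing the penalty term. Feng and Lu [8] give rates for the values along an explicit variant.

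Our results are the following:

- Convexity of $J$ does not imply weak convergence, even for a smooth problem with linear dynamics and a cube as control set. One problem serves for any prescribed sequence of constant steps in $(0,1)$, the initial control depending on the step. A convergence theorem assuming only this convexity must therefore be understood along subsequences.

- In the same example no subsequence converges almost everywhere, so the convergence assumption made in [16] fails. Up to scaling, the weak cluster points may form any finite-dimensional Euclidean continuum.

- Without control constraints, the iterates may tend to infinity although the minimum of $J$ is attained.

- With affine dynamics, bounded controls and small constant steps, the whole sequence converges weakly if the integrand and the terminal cost are themselves convex.

The examples of Baillon [1], Güler [10] and Hundal [11], recently simplified in [3], concern convex methods that converge weakly but not strongly. We borrow their idea of turning a vector through infinitely many orthogonal directions. As in the planar counterexamples of Bolte and Pauwels [4], we choose the trajectory first and the convex function afterwards. Our condition (3.3) is a pointwise form of the self-contraction of gradient curves [7]. The addition of a total derivative to the integrand is a classical device of Krotov [13].

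The mechanism is as follows. The use of the new state acts as a nonsymmetric preconditioner. When two state variables go round a small loop, the distance to the optimal controls can then grow in proportion to the enclosed area. We store this gain in the amplitude of an oscillating control, and spend it to move along the set of solutions. The main difficulty is that the criterion must be the integral of a smooth function of a finite-dimensional state. The necessary inequalities must thus hold at each time, and with bounded controls.

## II - THE ALGORITHM AND A CLASS OF EXAMPLES

The problem is to minimize

$$(2.1)\qquad J(u)=\int_0^T l(y,u,t)\,dt+g(y(T)),\qquad \dot y=f(y,u,t),\quad y(0)=0,$$

under the constraint $u(t)\in\mathcal U_{ad}$, a closed convex set. Put $H=l+p\cdot f$. The costate solves $-\dot p=H_y$, $p(T)=g_y(y(T))$, so that $\nabla J(u)=H_u(y,u,p,t)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2$, and identify $\mathbb C$ with $\mathbb R^2$.

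*Algorithm 1 (constant step $\varepsilon$).* Given $u^{k-1}$ and its costate $p^{k-1}$, find $u^k$ and its state $y^k$ such that, for almost every $t$, $u^k(t)$ minimizes over $\mathcal U_{ad}$

$$v\mapsto H(y^k(t),v,p^{k-1}(t),t)+\frac1{2\varepsilon}|v-u^{k-1}(t)|^2.\qquad\square$$

We now describe the examples. Take $T=2$, $d\ge1$, $n=d+11$ and

$$y=(\xi_0,\xi_1,w_1,w_2,z,\zeta_1,\zeta_2,h)\in\mathbb C^2\times\mathbb R^2\times\mathbb R^d\times\mathbb C^2\times\mathbb R=\mathbb R^n.$$

The control has the same components, and

$$(2.2)\qquad \dot\xi_r=u_{\xi_r},\qquad \dot w_r=b_r(t)u_{w_r},\qquad (\dot z,\dot\zeta_1,\dot\zeta_2,\dot h)=\varphi_0(t)(u_z,u_{\zeta_1},u_{\zeta_2},u_h).$$

Here $\varphi_0\in C_c^\infty(0,1)$, $\int\varphi_0^2=1$ and $|\varphi_0|\le2$.

The intervals $W_a=[2-2^{1-a},2-2^{-a}]$, $a\ge1$, are called *windows*. Cut each window into six equal consecutive intervals $P_1,\dots,P_6$. Choose $\varphi_j\in C_c^\infty(\operatorname{int}P_j)$ with $\int\varphi_j^2=1$ and $|\varphi_j|\le2|P_j|^{-1/2}$, and $\kappa_0\in C_c^\infty(\operatorname{int}P_3)$ equal to 1 on the support of $\varphi_3$. On $W_a$ put

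$$b_1=\tau(\varphi_2+\varphi_5),\qquad b_2=\tau(\varphi_3+\varphi_5),\qquad\kappa=\tau\kappa_0,$$

where $\tau=\tau_a\in(0,1]$ is so small that these functions have $C^a$ norm at most $2^{-a}$. Extended by zero outside the windows, they are $C^\infty$ on $[0,2]$, and $\kappa b_1=0$.

The cost is

$$(2.3)\qquad l=\dot\kappa\,w_1w_2+\kappa b_2\,w_1u_{w_2}+L(y,t),\qquad g=h^2/2,$$

where $L\ge0$ is $C^\infty$ and convex in $y$. Only $L$ remains to be chosen. When $\mathcal U_{ad}$ is bounded, the hypotheses (2.7)–(2.11) of [5] hold.

Write (2.2) as $\dot y=B(t)u$ and $y=Su$, so that $S^*q(t)=B(t)\int_t^2q$. The first two terms of $l$ form the derivative of $\kappa w_1w_2$. Hence

$$(2.4)\qquad J(u)=\tfrac12h(2)^2+\int_0^2L(Su(t),t)\,dt,$$

and $J$ is convex.

We call $\xi,w$ the *local* components and $z,\zeta,h$ the *global* ones. The unit vector in the direction $h$ is $e_h$. If $c\in\mathbb R^n$ has only global components, we put $\hat c=\varphi_0c$. Then $S\hat c=c$ on $[1,2]$, and $S^*(\omega c)=(\int\omega)\hat c$ for every scalar $\omega$ supported in $[1,2]$.

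Let $Vu$ be the control whose only nonzero component is $(Vu)_{w_2}=\kappa b_2\,(Su)_{w_1}$. Since $V^2=0$, the operator $M=I+\varepsilon V$ is invertible. Also $M\hat c=\hat c$. As $H$ is affine in $u$, Algorithm 1 reads

$$u^k=P_{\mathcal U_{ad}}\big(u^{k-1}-\varepsilon\nabla J(u^{k-1})-\varepsilon V(u^k-u^{k-1})\big).$$

If $\mathcal U_{ad}$ is a cube or $\mathbb R^n$, this determines $u^k$ uniquely, the component $w_2$ being computed last. Consequently, an admissible solution of

$$(2.5)\qquad M(u^{k+1}-u^k)=-\varepsilon\nabla J(u^k)$$

is the sequence generated by the algorithm.

## III - NONCONVERGENCE OF THE ALGORITHM

We fix a sequence $(\varepsilon_a)_{a\ge1}$ in $(0,1)$, for instance all the rationals of this interval. We also fix an integer $r_0\ge2$ and $\delta_0\in(0,1/100]$. We say that $L$ is *small* if its derivatives of order at most $r_0$ are bounded by $\delta_0$ for $|y|\le r_0$, and $|L_{yy}|\le\delta_0$ everywhere.

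*Theorem 3.1.*

Let $\mathcal U_{ad}=[-4,4]^n$, and let $\Gamma$ be a nonempty compact connected subset of the closed unit ball of $\mathbb R^d$. There exists a small nonnegative $C^\infty$ function $L$, convex in $y$, with the following property. For every $a$ there is an admissible $u^0$ such that the sequence generated with the step $\varepsilon_a$ satisfies:

(i) $J(u^k)\to0=\min J$.

(ii) Its weak cluster points in $L^2$ are exactly the controls $\bar u+\hat z$, $z\in\Gamma$, for some $\bar u$. They are all optimal.

(iii) No subsequence converges in $L^1$ or almost everywhere.

In particular, if $\Gamma$ has more than one point, $u^k$ has no weak limit and $y^k(2)$ has no limit. □

*Theorem 3.2.*

Let $\mathcal U_{ad}=\mathbb R^n$. There exists a small nonnegative $C^\infty$ function $L$, convex in $y$, such that $J$ attains its minimum $0$ and, for every $a$, some sequence generated with the step $\varepsilon_a$ satisfies $J(u^k)\to0$ and $\|u^k\|\to\infty$. □

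The proofs use two lemmas. The first builds a polygonal line of controls, and the second makes the algorithm follow it.

Fix a window $W$ and a step $\varepsilon\in(0,1)$. A *chain* consists of smooth controls $X_m$ ($m\ge0$), smooth maps $\lambda_m:W\to\mathbb R^n$ and nonnegative functions $\omega_m\in C_c^\infty(\operatorname{int}W)$ ($m\ge1$), and a set $\mathcal R$ of smooth controls. The $X_m$, the $\lambda_m$ and the elements of $\mathcal R$ have zero $h$-component. With $D_m=X_m-X_{m-1}$, we require, for some constants $\mu_m>0$:

$$(3.1)\qquad S^*(\omega_m\lambda_m)=MD_m;$$

$$(3.2)\qquad \lambda_m\cdot SD_m=1\text{ on }W,\quad\text{and }\lambda_m\cdot SD_{m+1},\ \lambda_{m+1}\cdot SD_m\text{ are constant on }W;$$

$$(3.3)\qquad \lambda_m\cdot S(X-X_m)\ge\mu_m\text{ on }W,\quad\forall X\in\mathcal R\cup\{X_j:j>m\}.$$

*Lemma 3.1.*

Let $\delta\in(0,1)$ and $\varpi\in\mathbb C$ with $|\varpi|=1$. There exist two chains, called bounded and unbounded, for which

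$$\mathcal R=\{\varphi_0\,(0,0,0,0,z,\zeta_1,\zeta_2,0):\ |z|\le2,\ \varpi\cdot\zeta_r\ge-1+2\delta\ (r=1,2)\}$$

and the following properties hold.

(a) The local parts of $X_m$ and $SX_m$ vanish outside $W$. The states $SX_m$ are uniformly bounded.

(b) The global part of $X_m$ is $\varphi_0(z_m,\zeta_{1,m},\zeta_{2,m},0)$. Here $|z_m|\le1$, $z_m-z_{m-1}\to0$, and $\Gamma$ is the set of cluster points of $(z_m)$. The $\zeta_{r,m}$ converge and stay within $2\delta$ of $-\varpi$.

(c) Let $\Theta_m$ be the minimum of $\int(|X_{\xi_0}|+|X_{\xi_1}|)$ over $X\in[X_{m-1},X_m]$. For the unbounded chain, $\Theta_m\to\infty$. For the bounded chain, $\inf\Theta_m>0$, and the local components of $X_m$ are bounded by 3 and tend weakly to zero. □

*Proof of Lemma 3.1.*

Put $\theta=\varepsilon\tau^3/2$. We use the form $\langle\cdot,\cdot\rangle_\theta$, the numbers $\Lambda,N,\eta$, the indicators $\mathbf 1_i$ and the points $\gamma_i=(\alpha_i,\beta_i,v_i)$ of Lemma 1 in the annex. We take $\Lambda=1$ for the bounded chain and $\Lambda>1$ for the unbounded one.

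**Step 1: the amplitudes.** Choose an integer $Q\ge2$ with $\Lambda/\sqrt Q\le\eta$, and a compact interval $I\subset\operatorname{int}P_4$ of length $\ell>0$. The *cells of level* $j$ are the $Q^j$ equal parts of $I$, of length $\ell_j=\ell Q^{-j}$.

Choose points $\bar z_j\in\Gamma$ whose cluster set is $\Gamma$ and whose increments tend to zero and have norm at most $\eta\ell/3$. Since $\Gamma$ is compact and connected, this is done by concatenating finite sequences that are increasingly dense in $\Gamma$ and have increasingly small increments. Put $\Xi_j=3(\bar z_{j+1}-\bar z_j)/(N\ell)$, so that $|\Xi_j|\le\eta/3$.

A *configuration* consists of step functions $A_k(t)$, $k\ge0$, and vectors $v\in\mathbb R^2$, $z\in\mathbb R^d$. Level $j\ge0$ starts from $A_j=\Lambda^j1_I$, all other $A_k$ zero, $v=0$, $z=\bar z_j$. We treat its cells one after the other. For a cell $C$ we make $N$ moves, the $i$-th of which sets

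$$(A_j,A_{j+1})=\Lambda^j(\alpha_i,\beta_i)\text{ on }C,\qquad v=\Lambda^j\sqrt{\ell_j}\,v_i,$$

and adds $\mathbf 1_i\ell_j\Xi_j$ to $z$. After the last cell we have reached the start of level $j+1$. We number all the moves consecutively by $m\ge1$. A *rest configuration* is one with all $A_k=0$, $v=0$ and $|z|\le2$.

Consider the $i$-th move on a cell $C$ of level $j$. Let $(A,v,z)$ be the configuration it produces, let $\Delta$ denote its increments, and let $(A^+,v^+,z^+)$ be a later or a rest configuration. We claim that, except at endpoints of cells,

$$(3.4)\qquad F:=\sum_{k=j}^{j+1}\Delta A_k\,(A_k^+-A_k)+\frac{1_C}{\ell_j}\Big(\langle\Delta v,v^+-v\rangle_\theta+\Delta z\cdot(z^+-z)\Big)\ge0.$$

Outside $C$ we have $F=0$. On $C$,

$$F=\Lambda^{2j}\langle\gamma_i-\gamma_{i-1},\gamma-\gamma_i\rangle_\theta+\mathbf 1_i\,\Xi_j\cdot(z^+-z),\qquad\gamma=\Lambda^{-j}\big(A_j^+,A_{j+1}^+,v^+/\sqrt{\ell_j}\big).$$

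If the later configuration arises in the same cell, the first term is nonnegative by (A.1), and $z^+-z$ is a nonnegative multiple of $\Xi_j$.

If it arises in a later cell of level $j$, then $\gamma=(0,\Lambda,v_{i'})$ for some $i'$. At a later level or at rest, $\gamma=(0,\beta,v')$ with $0\le\beta\le\Lambda$ and $|v'|\le\Lambda/\sqrt Q\le\eta$. In these cases (A.2) bounds the first term below by $\eta\mathbf 1_i$, while the second is at least $-3|\Xi_j|\mathbf 1_i\ge-\eta\mathbf 1_i$. This proves (3.4).

The expression $F$ is also nonnegative when the differences $A^+-A$, $v^+-v$, $z^+-z$ are replaced by the increments of the move, because $\langle\gamma,\gamma\rangle_\theta\ge0$.

**Step 2: the controls.** Let $\varrho_k$ be a smooth probability density supported in $[-\rho_k,\rho_k]$, where $\rho_k$ decreases and $I+[-\rho_0,\rho_0]\subset\operatorname{int}P_4$. Put $\tilde A_k=A_k*\varrho_k$. Let $\Omega_k\ge1$ be frequencies, to be chosen.

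To a configuration we associate the control $x$ with zero $\zeta$ and $h$ components and

$$(Sx)_{\xi_r}=\sum_{k\equiv r\ (\mathrm{mod}\ 2)}\frac{\tilde A_ke^{\mathrm i\Omega_kt}}{\Omega_k},\qquad x_w=\frac{\big(v^1(\varphi_2-\varphi_5),\ v^2(\varphi_3-\varphi_5)\big)}{\sqrt2},\qquad x_z=\varphi_0z.$$

Each sum has at most one nonzero term. The $w$-state equals $\tau v/\sqrt2$ on $P_4$, and vanishes on $P_1\cup P_6$ and outside $W$. Let $x_0$ be the initial control and $x_m$ the control after move $m$.

For this move, on a cell $C$ of level $j$, put $\pi_C=(1_C*\varrho_j)/\ell_j$ and $v^\sharp=(\Delta v^1,\Delta v^2+2\theta\Delta v^1)$. Define $q_m$, with zero $\zeta$ and $h$ components, by

$$(q_m)_\xi=-\frac{d^2}{dt^2}(S\Delta x)_\xi,\qquad(q_m)_z=\pi_C\Delta z,$$

$$(q_m)_w=\frac{-v^\sharp\varphi_1^2+(v^\sharp+\Delta v)\pi_C-\Delta v\,\varphi_6^2}{\sqrt2\,\tau}.$$

The function $\sqrt2\,\tau\int_t^2(q_m)_w$ equals $v^\sharp$ on $P_2\cup P_3$, equals $-\Delta v$ on $P_5$, and vanishes outside $W$. Moreover $\varepsilon(V\Delta x)_{w_2}=2\theta\Delta v^1\varphi_3/\sqrt2$. It follows that

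$$(3.5)\qquad S^*q_m=M(x_m-x_{m-1}).$$

Let $x^+$ be the control of a later or a rest configuration. The $w$-components contribute exactly $\pi_C\langle\Delta v,v^+-v\rangle_\theta$ to $q_m\cdot S(x^+-x_m)$. For $k=j,j+1$, the $\xi$-component of $q_m$ having the parity of $k$ is

$$\Omega_ke^{\mathrm i\Omega_kt}\Big(1-\frac{2\mathrm i}{\Omega_k}\frac d{dt}-\frac1{\Omega_k^2}\frac{d^2}{dt^2}\Big)\Delta\tilde A_k.$$

The amplitudes of index less than $j$ vanish in $x_{m-1}$, $x_m$ and $x^+$, and $0\le A_k\le2\Lambda^k$ always. Let $\tilde F$ be the expression (3.4) with $\tilde A_k$ and $\pi_C$ in place of $A_k$ and $1_C/\ell_j$. Then

$$(3.6)\qquad|q_m\cdot S(x^+-x_m)-\tilde F|\le C'_j\sum_{k=j}^{j+1}\Big(\Omega_k^{-2}+\Omega_k\sup_{k'\ge k+2}\frac{\Lambda^{k'}}{\Omega_{k'}}\Big),$$

where $C'_j$ depends neither on $x^+$ nor on the frequencies.

We have $\tilde F=F\ge0$ outside the $\rho_j$-neighbourhood of the endpoints of the cells of level $j+1$. Everywhere, $|\tilde F|\le C_j$, where $C_j$ depends neither on $x^+$, nor on the kernels, nor on the frequencies. The same estimates apply to $q_m\cdot S(x_m-x_{m-1})$.

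Put $s_m=\delta2^{-m}$. Each level contains finitely many moves, whose numbers $m$ are already known. We choose first the $\rho_j$ small enough. We then choose the $\Omega_k$ successively large enough; (3.6) imposes finitely many lower bounds on each of them. We obtain smooth functions $\nu_m>0$ on $W$, with $\int_W\nu_m\le s_m^2/4$, such that for all $x^+$

$$(3.7)\qquad q_m\cdot S(x^+-x_m)\ge-\nu_m,\qquad q_m\cdot S(x_m-x_{m-1})\ge-\nu_m\quad\text{on }W.$$

We also require $\Lambda^k/\Omega_k\to0$, and $|d\tilde A_k/dt|\le\Omega_k$ for the finitely many values taken by $A_k$.

**Step 3: strict inequalities.** The supports of the $q_m$ lie in a fixed compact subset of $\operatorname{int}W$. Let $\chi\in C_c^\infty(\operatorname{int}W)$, $0\le\chi\le1$, be equal to 1 on this subset. Adding a nonnegative constant to $\nu_m$, we may assume $\int\chi\nu_m=s_m^2/4$.

Let $e_1$ and $e_2$ be the vectors $\varpi$ of the planes $\zeta_1$ and $\zeta_2$. Put

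$$\Pi_m=q_m\cdot S(x_m-x_{m-1})+4\nu_m>0,\qquad\vartheta_m=s_m\Big/\int\chi\Pi_m,$$

and define

$$X_0=x_0-\hat e_1-\hat e_2,\qquad D_{2m-1}=x_m-x_{m-1}+s_m(\hat e_1+\hat e_2),\qquad D_{2m}=s_m\hat e_2,$$

$$\omega_{2m-1}=(1+\vartheta_ms_m)\chi\Pi_m,\qquad\lambda_{2m-1}=\frac1{1+\vartheta_ms_m}\Big(\frac{q_m+4\nu_me_1/s_m}{\Pi_m}+\vartheta_me_2\Big),$$

$$\omega_{2m}=s_m^2\,\chi\Big/\int\chi,\qquad\lambda_{2m}=e_2/s_m.$$

Then (3.1) follows from (3.5), and $\lambda_m\cdot SD_m=1$ by substitution. One of two consecutive indices is even, and the $e_2$-components of all the $\lambda_m$ and $SD_m$ are constant on $W$. This gives (3.2).

We check (3.3) for the index $2m-1$. If $X=X_{2m}$, its left side is a positive constant. Any other $X$ has a state ahead of $SX_{2m-1}$ by at least $s_m/2$ along $e_1$, and not behind it along $e_2$. By (3.7) the left side is then at least $\nu_m/((1+\vartheta_ms_m)\Pi_m)$, which has a positive minimum on $W$. For the index $2m$, every $X$ concerned is ahead by at least $s_m/2$ along $e_2$, and the left side is at least $1/2$.

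Properties (a) and (b) follow from the construction. At level $j$, the $\xi$-controls have moduli at least $\tilde A_j$ and $\tilde A_{j+1}$, and $A_j+A_{j+1}\ge\Lambda^j/2$ on $I$. This remains true along the segments, so $\Theta_m\ge\ell\Lambda^j/2$.

If $\Lambda=1$, the $\xi$-controls are bounded by 3 and their primitives tend uniformly to zero, so they tend weakly to zero. The $w$-controls are bounded by $\sqrt2$ and tend uniformly to zero. This proves (c). □

*Lemma 3.2.*

Let a chain with uniformly bounded states $SX_m$ be given, together with $\delta\in(0,1)$ and an integer $r\ge2$. There exist a $C^\infty$ function $L\ge0$, convex in $y$ and zero for $t\notin W$, and a control $E$, such that:

(a) The derivatives of $L$ of order at most $r$ are bounded by $\delta$ for $|y|\le r$, and $|L_{yy}|\le\delta$ everywhere.

(b) $L(S(X+E)(t)+he_h,t)=0$ for $X\in\mathcal R$, $h\ge0$, $t\in W$.

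(c) The solution of (2.5) starting at $X_0+\hat e_h$ satisfies $J(u^k)\to0$ and has the form

$$u^k=Y^k+E^k+h_k\hat e_h,\qquad Y^k\in[X_{m(k)-1},X_{m(k)}].$$

Here $m(k)$ is nondecreasing and takes every value $m\ge1$, $0<h_k\le1$ and $h_k\to0$. The $E^k$ are linear combinations of the $D_m$, $\|E^k\|_\infty\le\delta$, and $E^k\to E$ uniformly. □

*Proof of Lemma 3.2.*

Let $\psi$ vanish on $(-\infty,0]$, with $\psi'(x)=e^{-1/x}$ for $x>0$. It is smooth and convex, $\psi''$ is bounded, and $0<\psi'(x)\le\min(x,1)$ for $x>0$.

Choose $\rho_m>0$ with $\rho_1\le\delta$ and $\rho_{m+1}\le\rho_m/2$, so small that $\|E'\|_\infty\le\rho_m$ implies $|\lambda_m\cdot SE'|\le\mu_m$ on $W$. We construct $L=\sum_mL_m$, where

$$L_m(y,t)=c_m\omega_m(t)\,\psi\big(G_m(y,t)-K_mh\big),\qquad G_m(y,t)=\lambda_m(t)\cdot\big(S(X_m+E_{m-1})(t)-y\big).$$

Here $K_m\ge0$, $E_0=0$, and the $E_m$ are linear combinations of the $D_j$ with $\|E_m-E_{m-1}\|_\infty\le\rho_m/2$.

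Once $E_{m-1}$ and $K_m$ are known, we choose $c_m\in(0,1]$ so small that:

- $c_mK_m\int\omega_m\le2^{-m}$;
- the derivatives of $L_m$ of order at most $r+m$ are bounded by $\delta2^{-m}$ for $|y|\le r+m$;
- $|(L_m)_{yy}|\le\delta2^{-m}$ everywhere.

This gives the smoothness of $L$ and (a).

We make three observations. First, by (3.3), $L_m$ and its gradient vanish along the state of $X+E'+h\hat e_h$ whenever $E'$ has zero $h$-component and

$$(3.8)\qquad X\in\mathcal R\cup\operatorname{conv}\{X_j:j>m\},\qquad\|E'-E_{m-1}\|_\infty\le\rho_m,\qquad h\ge0.$$

Second, the $h$-component of $u^k$ is $h_k\varphi_0$, where $h_0=1$ and

$$(3.9)\qquad h_{k+1}=(1-\varepsilon)h_k+\varepsilon\sum_mc_mK_m\int\omega_m\,\psi'\big(G_m(y^k,t)-K_mh_k\big)\,dt.$$

Hence $0<h_k\le1$, for $L$ and for each of its partial sums.

Third, suppose that $G_m(y^k(t),t)$ is a constant $G$ on $W$. By (3.1), the contribution of $L_m$ to $u^{k+1}-u^k$ is then $\varepsilon c_m\psi'(G-K_mh_k)D_m$, plus a multiple of $\hat e_h$.

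We prove by induction that the sequence generated with $L_1+\dots+L_m$ has the following two properties.

- From an index $k_m$ on, $u^k=X+E'+h_k\hat e_h$ with $X\in[X_{m-1},X_m]$ and $\|E'-E_{m-1}\|_\infty\le\rho_m/2$.

- For large $k$, $u^k=X_m+E_m-s_kD_m+h_k\hat e_h$ with $s_k\downarrow0$. Moreover $G_m(S(X_m+E_m)(t),t)$ is a nonpositive constant on $W$.

Assume them for $m-1$. Put $\alpha=\lambda_{m-1}\cdot SD_m$, which is positive by (3.3), and $\alpha'=\lambda_m\cdot SD_{m-1}$. Choose $\bar s>0$ with

$$(\alpha^{-1}+|\alpha'|)\,\bar s<1,\qquad\bar s\,(\|D_{m-1}\|_\infty+|\alpha'|\,\|D_m\|_\infty)\le\rho_m/2.$$

Take $k_m>k_{m-1}$ so large that the second property holds at $k_m$ with $s_{k_m}\le\bar s$. Since $h_k>0$, we can choose $K_m$ such that $G_m(y^k(t),t)\le K_mh_k$ for all $k<k_m$ and $t\in W$. Adding $L_m$ then leaves $u^0,\dots,u^{k_m}$ unchanged.

We claim that, for $k\ge k_m$, the new sequence satisfies

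$$(3.10)\qquad u^k=X_{m-1}+E_{m-1}-s_kD_{m-1}+\sigma_kD_m+h_k\hat e_h,$$

with $0\le s_k\le\bar s$ and $0\le\sigma_k\le1+|\alpha'|\bar s$. This holds at $k_m$ with $\sigma_{k_m}=0$.

A point of the form (3.10) has the first property, with $X=X_{m-1}+\min(\sigma_k,1)D_m$. For $i\le m-2$ we have $\sum_{j\ge i}\rho_j/2\le\rho_i$, so (3.8) shows that $L_i$ does not contribute. By (3.2), the two remaining functions are constant on $W$:

$$G_{m-1}\le s_k-\alpha\sigma_k,\qquad G_m=1-\sigma_k+\alpha's_k.$$

By the third observation, $u^{k+1}$ has the form (3.10), with

$$s_{k+1}=s_k-\varepsilon c_{m-1}\psi'(G_{m-1}-K_{m-1}h_k),\qquad\sigma_{k+1}=\sigma_k+\varepsilon c_m\psi'(G_m-K_mh_k).$$

Since $\psi'(x)\le\max(x,0)$, the bounds on $s_k$ and $\sigma_k$ persist. The claim follows.

Both sequences are monotone, so they have limits $s_\infty,\sigma_\infty$, and the two values of $\psi'$ tend to zero. By (3.9), $h_k\to0$. Therefore $1-\sigma_\infty+\alpha's_\infty\le0$. This gives $|\sigma_\infty-1|\le|\alpha'|\bar s$ and $\alpha\sigma_\infty>\bar s$. Thus $G_{m-1}<0$ for large $k$, and $s_k$ is eventually constant. The second property follows, with $\sigma_\infty-\sigma_k$ in place of $s_k$ and

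$$E_m=E_{m-1}-s_\infty D_{m-1}+(\sigma_\infty-1)D_m.$$

The bound $\|E_m-E_{m-1}\|_\infty\le\rho_m/2$ results from the choice of $\bar s$. For $m=1$ the same argument applies with $k_1=0$, $K_1=0$, $s_k=0$ and no previous term.

Now take the full sum $L$ and $E=\lim E_m$. Property (b) follows from (3.8). Up to the index $k_{m+1}$, the iterates are those obtained with $L_1+\dots+L_m$. This gives the representation in (c), with $m(k)=m$ for $k_m\le k<k_{m+1}$.

For such $k$, only $L_{m-1}$ and $L_m$ can be nonzero along $y^k$. The sum in (3.9) is then at most $3\cdot2^{-m}$, so $h_k\to0$. As the states are bounded, the choice of $c_m$ also gives $J(u^k)\to0$. □

*Proof of Theorems 3.1 and 3.2.*

For each $a$, apply the two lemmas with

$$W=W_a,\quad\varepsilon=\varepsilon_a,\quad\varpi=\varpi_a=e^{\mathrm i2^{-a}},\quad\delta=\delta_a=\delta_04^{-a},\quad r=r_0+a.$$

Use the bounded chain for Theorem 3.1, and the unbounded one (with $\Gamma=\{0\}$) for Theorem 3.2. We obtain $L^{(a)}$, $E^{(a)}$ and $\mathcal R^{(a)}$. The function $L=\sum_aL^{(a)}$ is $C^\infty$, nonnegative, convex in $y$ and small.

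Let $Z^{(a)}$ be the local part of $E^{(a)}$. Both $Z^{(a)}$ and its state vanish outside $W_a$. Fix $a$, let $u^k$ be the sequence of Lemma 3.2 for $L^{(a)}$, and put $Z=\sum_{b\ne a}Z^{(b)}$. We show that $u^k+Z$ solves (2.5) for the full function $L$.

The addition of $Z$ changes neither $h$ nor the state on $W_a$. On $W_b$, $b\ne a$, the state of $u^k+Z$ is $S(X+E^{(b)})+h_ke_h$, where $X=\varphi_0(0,0,0,0,z,\zeta_1,\zeta_2,0)$. Since $\max|\varphi_0|\ge1$,

$$|z|\le1+\delta_a+\delta_b\le2,\qquad|\zeta_r+\varpi_a|\le3\delta_a+\delta_b.$$

On the other hand,

$$1-\varpi_a\cdot\varpi_b\ge\tfrac14(2^{-a}-2^{-b})^2\ge\tfrac1{16}\max(4^{-a},4^{-b})\ge3\delta_a+3\delta_b.$$

Hence $\varpi_b\cdot\zeta_r\ge-1+2\delta_b$, that is, $X\in\mathcal R^{(b)}$. By Lemma 3.2(b), the nonnegative function $L^{(b)}$ vanishes along this state, and so does its gradient. Thus $u^k+Z$ solves (2.5), and $J(u^k+Z)\to0$.

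Lemma 3.2(b) also gives $J(\sum_bZ^{(b)})=0$, because the opposite of the global part of $E^{(b)}$ belongs to $\mathcal R^{(b)}$. So the minimum of $J$ is zero and is attained.

For the unbounded chain, $\Theta_m\to\infty$ gives $\|u^k+Z\|\to\infty$. This proves Theorem 3.2.

For the bounded chain, every component of $u^k+Z$ is bounded by $3+\delta_0$. The sequence is therefore admissible, and is the one generated by Algorithm 1. The local part of $Y^k$ tends weakly to zero, its $\zeta$-part converges, and its $z$-part has cluster set $\varphi_0\Gamma$. As $E^k$ and $h_k$ converge, we obtain the set described in (ii). Its elements are optimal because $J$ is weakly lower semicontinuous.

If a subsequence converged in $L^1$, the $\xi$-part of $Y^k$ would tend to zero in $L^1$ along it, contrary to $\inf\Theta_m>0$. Almost everywhere convergence is excluded by dominated convergence. □

*Remark 3.1.*

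Under the hypotheses of [5, Theorem 3.2], the sequence is bounded and $\|u^k-u^{k-1}\|\to0$. By Ostrowski's classical argument, its set of weak cluster points is compact and connected for the weak topology. Theorem 3.1 shows that, for sets of finite affine dimension, convexity of $J$ imposes no further restriction on their shape. □

## IV - RELATIONS WITH THE GRADIENT PLUS PROJECTION METHOD

In the examples above, $\|S\|\le4$ and $|L_{yy}|\le1/100$, so $\nabla J$ has a Lipschitz constant less than 2. The gradient plus projection method then converges weakly to an optimal control, from every initial point and for every constant step in $(0,1)$ (see [2], Chapter 28).

If $\kappa$ is replaced by zero in (2.3), $J$ does not change and Algorithm 1 becomes that method. The divergence is thus caused by a total derivative, which destroys the convexity of the integrand but not that of the criterion. We now show that convexity of the data is sufficient.

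*Theorem 4.1.*

Let $\mathcal U_{ad}$ be nonempty, closed, convex and bounded, and let $f=A(t)y+B(t)u+c(t)$ with continuous coefficients. Assume that $l,l_y,l_u,l_{yy}$ are continuous, that $l$ is convex in $(y,u)$, and that $g$ is convex and $C^2$. There exists $\varepsilon_0>0$ such that every sequence generated with a constant step $\varepsilon\le\varepsilon_0$ converges weakly to an optimal control. □

*Proof*

Optimal controls exist by weak compactness. Let $\bar u$ be any of them and $\bar y$ its state. For an admissible $u$ with state $y$ and costate $p$, put $\Phi(u)=B^{\mathsf T}p$, so that $\nabla J(u)=l_u(y,u,t)+\Phi(u)$.

At a fixed time, the quantity

$$\mathcal D=l(y,u)-l(\bar y,\bar u)-l_y(\bar y,\bar u)\cdot(y-\bar y)-l_u(\bar y,\bar u)\cdot(u-\bar u)$$

is nonnegative for all $y\in\mathbb R^n$. Its first two derivatives in $y$ are bounded by some constant $C$ within distance 1 of the reachable states. Evaluating it at $y-\mathcal D_y/C$ gives

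$$|l_y(y,u)-l_y(\bar y,\bar u)|^2\le2C\mathcal D.$$

The same holds for $g$ and the analogous quantity $\mathcal D^g$. Since the dynamics are affine and $\bar u$ is optimal,

$$\int_0^T\mathcal D\,dt+\mathcal D^g=J(u)-J(\bar u)-(\nabla J(\bar u),u-\bar u)\le J(u)-J(\bar u).$$

The costate equation being linear, there exists $C_1>0$, independent of $u$ and $\bar u$, such that

$$(4.1)\qquad\|\Phi(u)-\Phi(\bar u)\|^2\le C_1\,(J(u)-J(\bar u)).$$

Put $\Psi^k=\Phi(u^k)-\Phi(\bar u)$ and $j_k=J(u^k)-J(\bar u)$. The optimality condition defining $u^k$ and the convexity of $J$ give

$$\frac1\varepsilon(u^k-u^{k-1},u^k-\bar u)+j_k\le(\Psi^k-\Psi^{k-1},u^k-\bar u).$$

We absorb the right side by a cross term, as in the analysis of reflected splitting methods [14]. Let

$$\mathcal E_k=\frac1{2\varepsilon}\|u^k-\bar u\|^2-(\Psi^k,u^k-\bar u).$$

For $\varepsilon\le\varepsilon_0=1/C_1$, we obtain from (4.1)

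$$\mathcal E_k-\mathcal E_{k-1}+j_k\le-(\Psi^{k-1},u^k-u^{k-1})-\frac{\|u^k-u^{k-1}\|^2}{2\varepsilon}\le\frac\varepsilon2\|\Psi^{k-1}\|^2\le\frac{j_{k-1}}2.$$

The bounded sequence $\mathcal E_k+j_k/2$ therefore decreases by at least $j_k/2$ at step $k$. Hence $\sum j_k<\infty$, $\Psi^k\to0$, and $\|u^k-\bar u\|$ converges.

Every weak cluster point is optimal. If $\bar u$ and $\bar u'$ are two of them, then $(u^k,\bar u-\bar u')$ converges, which forces $\bar u=\bar u'$ (Opial's argument [15]). □

## V - CONCLUSION

Under the hypotheses of [5, Theorem 3.3], neither the extraction of a subsequence nor the weak topology can be dispensed with, and the boundedness of the control set cannot be dropped. No restriction on the step restores weak convergence, since the steps in Theorem 3.1 may tend to zero while the problem stays fixed. For affine dynamics, bounded controls and small constant steps, convexity of the integrand and of the terminal cost does restore it.

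Our examples treat countably many steps, and their data are smooth but not analytic. We have not determined whether one such problem can fail for all the steps of an interval.

## ANNEX

Let $\theta\in(0,1]$. For $v=(v^1,v^2)$ and $\tilde v$ in $\mathbb R^2$, put

$$\langle v,\tilde v\rangle_\theta=v\cdot\tilde v+\theta v^1\tilde v^2.$$

Extend this form to $\mathbb R\times\mathbb R\times\mathbb R^2$ by

$$\langle(\alpha,\beta,v),(\tilde\alpha,\tilde\beta,\tilde v)\rangle_\theta=\alpha\tilde\alpha+\beta\tilde\beta+\langle v,\tilde v\rangle_\theta.$$

It is positive definite but not symmetric. For $N$ a multiple of 3, let $\mathbf 1_i=1$ if $N/3<i\le2N/3$, and $\mathbf 1_i=0$ otherwise.

*Lemma 1*

There exist $\Lambda\in[1,2]$, a positive multiple $N$ of 3, a number $\eta\in(0,1)$ and points $\gamma_i=(\alpha_i,\beta_i,v_i)$, $0\le i\le N$, such that

$$\gamma_0=(1,0,0),\quad\gamma_N=(0,\Lambda,0),\quad0\le\alpha_i\le1,\quad0\le\beta_i\le2,\quad\alpha_i+\beta_i\ge\tfrac12,\quad|v_i|\le1,$$

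and, for $1\le i\le N$,

$$(\mathrm A.1)\qquad\langle\gamma_i-\gamma_{i-1},\gamma_j-\gamma_i\rangle_\theta\ge0\quad\text{for }j\ge i,$$

$$(\mathrm A.2)\qquad\langle\gamma_i-\gamma_{i-1},\gamma-\gamma_i\rangle_\theta\ge\eta\mathbf 1_i.$$

In (A.2), $\gamma$ is any point $(0,\Lambda,v_j)$, $0\le j\le N$, or any point $(0,\beta,v)$ with $0\le\beta\le\Lambda$ and $|v|\le\eta$. One may require either $\Lambda=1$ or $\Lambda>1$. □

*Proof*

Choose a smooth loop $c:[0,\pi/2]\to\mathbb R^2$, supported in $[\pi/6,\pi/3]$, with $\int\dot c^1c^2=-1$. Then $\int\langle\dot c,c\rangle_\theta=-\theta$. For small $r>0$, take $\delta=2\theta r^2/\pi$ or $\delta=\theta r^2/\pi$, and define $R>0$ and $\gamma$ by

$$R(s)^2=1-2\delta s-2r^2\int_0^s\langle\dot c,c\rangle_\theta,\qquad\gamma(s)=(R(s)\cos s,\ R(s)\sin s,\ rc(s)).$$

The number $\Lambda=R(\pi/2)$ equals 1 for the first choice of $\delta$ and $\sqrt{1+\theta r^2}$ for the second. Differentiating $R^2$, we find

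$$(\mathrm A.3)\qquad\langle\dot\gamma,\gamma\rangle_\theta=-\delta<0.$$

Put $\sigma=\pi/(2N)$, $s_i=i\sigma$, $\gamma_i=\gamma(s_i)$ and $\Delta_i=\gamma_i-\gamma_{i-1}$.

As $r\to0$, $\gamma$ tends in $C^1$ to $\gamma^\circ(s)=(\cos s,\sin s,0)$. The stated bounds on $\gamma_i$ follow for small $r$. For the bound $\alpha_i\le1$, note that $R\le1$ on $[0,\pi/6]$ and $\cos s\le\sqrt3/2$ beyond.

For $j\ge i$,

$$\langle\dot\gamma^\circ(s_i),\gamma^\circ(s_j)-\gamma^\circ(s_i)\rangle_\theta=\sin(s_j-s_i)\ge\tfrac2\pi(s_j-s_i).$$

Uniformly as $r\to0$ and $N\to\infty$, we have

$$\Delta_i/\sigma=\dot\gamma^\circ(s_i)+o(1),\qquad\gamma_j-\gamma_i=\gamma^\circ(s_j)-\gamma^\circ(s_i)+o(1)(s_j-s_i).$$

So, for all small $r$ and large $N$,

$$(\mathrm A.4)\qquad\langle\Delta_i,\gamma_j-\gamma_i\rangle_\theta\ge\sigma(s_j-s_i)/2.$$

This gives (A.1).

If $\mathbf 1_i=1$, (A.4) yields $\langle\Delta_i,\gamma_N-\gamma_i\rangle_\theta\ge\pi\sigma/12$. Also $|\langle\Delta_i,(0,0,v_j)\rangle_\theta|\le Cr^2\sigma$, where $C$ depends only on $c$. Fix $r$ so small that $Cr^2\le\pi/24$. By (A.3), we can then fix $N$ so large that

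$$\langle\Delta_i,-\gamma_i\rangle_\theta\ge\delta\sigma/2\quad\text{for all }i.$$

The left side of (A.2) is affine in $\gamma$. It is therefore nonnegative on the segment $[0,\gamma_N]$.

If $\mathbf 1_i=0$, the $v$-component of $\Delta_i$ is zero. The $v$-component of $\gamma$ then plays no role, and (A.2) holds.

If $\mathbf 1_i=1$, the left side is at least $\pi\sigma/24$ at the points $(0,\Lambda,v_j)$, and at least $\sigma\min(\delta/2,\pi/12)$ on $[0,\gamma_N]$. Hence (A.2) holds for $\eta$ small enough. □
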